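\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\large\bf Continuity and Restricted Solvability of\\ Monotone, Order-Dense Weak Orders:\\[0.4em]
A Characterization of the Convex Choice Sets on Which They Coincide}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Ghosh, Khan and Uyan{\i}k showed that restricted solvability and six continuity postulates coincide for complete, transitive, order-dense and weakly monotone relations on the interior of an order-bounded convex set in $\R^n$. We keep the first three assumptions throughout and determine where such equivalences hold. Theorem 1 covers any convex subset of any product of real lines, other than a subset of a line: the seven postulates coincide for all weakly monotone relations, boundary included, if and only if the set has a staircase property. Theorem 2 shows that on a convex set in $\R^n$, the five postulates that do not refer to coordinates coincide for all weakly monotone relations if and only if the set is locally order-bounded. Theorem 3 is the counterpart of Theorem 1 for separately monotone relations. Theorem 4 sorts the postulates into four tiers for weakly monotone relations on convex sublattices of any dimension, and decides on products of intervals exactly when adjacent tiers merge.

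\medskip
\noindent{\it Journal of Economic Literature} Classification Numbers: C60, D01, D11

\noindent{\it 2020 Mathematics Subject} Classification Numbers: 91B08, 26B05, 52A20, 54C08

\noindent{\it Key Words:} restricted solvability, Wold-continuity, separate continuity, staircase property.

\tableofcontents

\bigskip
\begin{quote}\small
Natura non facit saltum. \hfill Marshall (1890, title page)
\end{quote}

\section{Introduction}

Economists exclude jumps in a preference by a continuity postulate. Measurement theorists exclude them by asking that certain equations be solvable in one coordinate at a time.\footnote{See Wold (1943) and Debreu (1954) for the first tradition, and Krantz, Luce, Suppes and Tversky (1971) for the second.} Ghosh, Khan and Uyan{\i}k (2022), henceforth GKU, proved in their portmanteau theorem that for a complete, transitive, order-dense and weakly monotone relation, restricted solvability is equivalent to each of six continuity postulates. Their theorem is confined to the interior of an order-bounded convex set in $\R^n$. It leaves two questions. The first concerns the boundary, where corner solutions and the constant acts of a comonotonic cone lie. The second, which GKU pose as an open problem, concerns infinitely many coordinates.

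The closest other results give sufficient conditions. Uyan{\i}k and Khan (2022) reach the boundary of order-bounded sets in $\R^n$, but their list of postulates omits separate continuity and solvability. Ghosh, Khan and Uyan{\i}k (2026) replace weak monotonicity by separate monotonicity on finite-dimensional coordinate domains, and show by an example that their theorem fails with infinite-dimensional factors. Behind this work stand the theorems of Young (1910) and Kruse and Deely (1969) on monotone, separately continuous functions.

We give conditions that are necessary as well as sufficient, always for complete, transitive and order-dense relations on convex sets. Theorem 1 is the principal result. For a set not contained in a line, it shows that the portmanteau equivalence holds for all weakly monotone relations exactly when the coordinates that can be raised, or lowered, from a given point can be moved one at a time within the set. Ascents from a least element and descents from a greatest one are exempt. No interiority, order-boundedness or finite dimensionality is assumed. Theorems 2 and 3 identify in the same way the exact domains for the monotone theorem of Uyan{\i}k and Khan in $\R^n$ and for separate monotonicity.

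Theorem 4 settles the open problem for weakly monotone relations on products of intervals. The answer depends on the factors as well as on their number. The Archimedean axiom implies continuity on $\R^\N$ and does not on $\R^\N_+$, whereas Wold's axiom implies continuity on both. Wold's axiom falls short of continuity only on index sets of large-cardinal size.

Section 2 collects the definitions and the earlier theorems. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The proofs are in Appendix A, and Appendix B contains three examples.

\section{The Background}

\subsection{The Continuity Postulates}

Throughout, $I$ is a non-empty set and $X$ is a non-empty convex subset of $\R^I$, with the product topology and the coordinatewise order $\geq$. We write $e_i$ for the unit vectors, $\one$ for the vector of ones, and $x\lambda y$ for $\lambda x+(1-\lambda)y$. For $S\subseteq I$, we identify $\R^S$ with the vectors that vanish off $S$. A {\it line in $X$} is the intersection of $X$ with a straight line. It is a {\it coordinate line} if that straight line is parallel to some $e_i$. For a real number $t$, let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

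A relation $\succsim$ on $X$ has asymmetric part $\succ$ and symmetric part $\sim$. Its {\it upper} and {\it lower sections} at $y$ are $\{x: x\succsim y\}$ and $\{x:x\precsim y\}$. It is {\it order dense} if $x\succ y$ implies $x\succ z\succ y$ for some $z\in X$.

\begin{definition}[Preference]
A {\it preference} is a complete, transitive and order-dense relation on $X$. It is {\it weakly monotone} if $x\geq y$ implies $x\succsim y$. It is {\it separately monotone} if it is non-decreasing or non-increasing along each coordinate line, where the direction may depend on the line.
\end{definition}

A real function on $X$ whose range is an interval induces a preference. All of our counterexamples are of this kind.

\begin{definition}[Continuity Postulates]
A preference is
\begin{enumerate}[leftmargin=3.5em,itemsep=0pt]
\item[(C)] {\it continuous} if its sections are closed in $X$;
\item[(W)] {\it Wold-continuous} if, whenever $x\succ z\succ y$, every arc in $X$ from $x$ to $y$ contains a point indifferent to $z$;
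\item[(wW)] {\it weakly Wold-continuous} if, whenever $x\succ z\succ y$, the segment from $x$ to $y$ contains such a point;
\item[(M)] {\it mixture-continuous} if $\{\lambda\in[0,1]:x\lambda y\succsim z\}$ and $\{\lambda\in[0,1]:x\lambda y\precsim z\}$ are closed for all $x,y,z\in X$;
\item[(A)] {\it Archimedean} if, whenever $x\succ y$ and $z\in X$, there are $\lambda,\delta\in(0,1)$ with $x\lambda z\succ y$ and $x\succ y\delta z$;
\item[(S)] {\it separately continuous} if its sections meet each coordinate line in a closed subset of that line.
\end{enumerate}
\end{definition}

Here an arc is the image of a continuous injection of $[0,1]$. We also use an auxiliary postulate, {\it sequential continuity} (Seq), which asks that the sections be sequentially closed in $X$.

Call $X$ {\it order-bounded} if any two of its points have an upper bound and a lower bound in $X$. The following is part of an equivalence theorem of Uyan{\i}k and Khan (2022).

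\begin{known}[Uyan{\i}k--Khan]
For a weakly monotone preference on an order-bounded convex set in $\R^n$, the postulates {\rm(C), (W), (wW), (M)} and {\rm(A)} are equivalent.
\end{known}

We refer to these as {\it the five postulates}.

\subsection{The Solvability Axiom}

\begin{definition}[Restricted Solvability]
A preference satisfies {\it restricted solvability} (RS) if, whenever $a$ and $b$ lie on a coordinate line $L$ and $x\in X$ satisfies $a\succsim x\succsim b$, some point of $L$ is indifferent to $x$.
\end{definition}

{\it The seven postulates} are the five together with (S) and (RS). With its hypotheses read on the interior, Theorem 3 of GKU is as follows.

\begin{known}[Ghosh--Khan--Uyan{\i}k]
For a weakly monotone preference on the interior of an order-bounded convex set in $\R^n$, the seven postulates are equivalent.
\end{known}

\section{Main Results}

For $x\in X$, the coordinates that are not yet at their maximum, and those not yet at their minimum, form the sets
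\[
I^+(x)=\{i: z_i>x_i\text{ for some }z\in X\},\qquad I^-(x)=\{i: z_i<x_i\text{ for some }z\in X\}.
\]

\begin{definition}[Staircase Property]
An {\it ascending staircase} from $x$ is a finite sequence $x=y^0,\dots,y^m$ in $X$, with $m\geq0$, such that $y^k=y^{k-1}+\delta_ke_{i_k}$ for numbers $\delta_k>0$ and distinct indices $i_k$. It {\it raises} $i_1,\dots,i_m$, and it is {\it complete} if $\{i_1,\dots,i_m\}=I^+(x)$. Descending staircases and their completeness are defined in the same way, with $\delta_k<0$ and $I^-(x)$.

The set $X$ has the {\it staircase property} if there is a complete ascending staircase from every point that is not the least element of $X$, and a complete descending staircase from every point that is not the greatest element of $X$.
\end{definition}

Least and greatest elements refer to $\geq$, and they need not exist.

\begin{theorem}\label{t1}
Let $X\subseteq\R^I$ be convex and not contained in a line. The following are equivalent.
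\begin{enumerate}[\rm(a),itemsep=0pt]
\item The seven postulates are equivalent for every weakly monotone preference on $X$.
\item Every weakly monotone preference on $X$ that satisfies restricted solvability is continuous.
\item $X$ has the staircase property.
\end{enumerate}
If these conditions hold, all but finitely many coordinates are constant on $X$.
\end{theorem}

Every open convex set in $\R^n$ has the staircase property. This recovers the theorem of GKU and shows that order-boundedness plays no part in it. Finite products of intervals also have the property, and so do the rank-ordered sets of Section 4.2. In the other direction, the last assertion shows that the sevenfold equivalence fails on {\it every} infinite-dimensional convex set. The exemption of the least and greatest elements cannot be removed from the definition; see Example 1 in Appendix B.

\begin{remark}
The excluded case is elementary. Let $X$ be a non-degenerate interval on a line with direction $d$. If $d\geq0$ or $d\leq 0$, order denseness alone makes every weakly monotone preference continuous, as the proof of Lemma \ref{l2} shows. Otherwise weak monotonicity and (RS) are vacuous, and $\sin(1/t)$ in a parameter $t$ along the line gives a discontinuous preference.
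\end{remark}

If (S) and (RS) are left off the list, less is required of the set. Call $X$ {\it locally order-bounded} if each point has a neighborhood in $X$ that has an upper bound and a lower bound in $X$.

\begin{theorem}\label{t2}
Let $X\subseteq\R^n$ be convex. The five postulates are equivalent for every weakly monotone preference on $X$ if and only if $X$ is locally order-bounded.
\end{theorem}

Order-bounded sets in $\R^n$ are locally order-bounded by Lemma \ref{l3} below, so this contains the theorem of Uyan{\i}k and Khan quoted above. If instead we keep all seven postulates and weaken monotonicity, more is required of the set. Let $\pi_i$ denote the projection on coordinate $i$.

\begin{theorem}\label{t3}
Let $X\subseteq\R^I$ be convex and not contained in a line. The seven postulates are equivalent for every separately monotone preference on $X$ if and only if all but finitely many coordinates are constant on $X$ and $X$ is relatively open in $\prod_{i\in I}\pi_i(X)$.
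\end{theorem}

The sufficiency half is in substance due to Kruse and Deely (1969) for functions and to Ghosh, Khan and Uyan{\i}k (2026) for preferences. Our contribution is the necessity half, which shows that this equivalence extends to no further convex sets.

We turn to what survives with infinitely many coordinates. The set $X$ is a {\it sublattice} if it contains the coordinatewise maximum $x\vee y$ and minimum $x\wedge y$ of any two of its points.

\begin{definition}[Diffuse Continuous Capacity]
A {\it diffuse continuous capacity} on $I$ is a function $\nu$ from all subsets of $I$ to $[0,1]$ that is non-decreasing under inclusion, vanishes on finite sets, has $\nu(I)=1$, and satisfies $\nu(A_n)\to\nu(A)$ whenever $A_n\uparrow A$ or $A_n\downarrow A$.
\end{definition}

\begin{theorem}\label{t4}
For every weakly monotone preference on a convex sublattice $X$ of $\R^I$,
\[
{\rm(C)}\ \overset{1}{\Longrightarrow}\ \big[{\rm(W)}\Leftrightarrow{\rm(Seq)}\big]\ \overset{2}{\Longrightarrow}\ \big[{\rm(M)}\Leftrightarrow{\rm(wW)}\Leftrightarrow{\rm(A)}\big]\ \overset{3}{\Longrightarrow}\ \big[{\rm(S)}\Leftrightarrow{\rm(RS)}\big].
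\]
Suppose further that $X=\prod_{i\in I}X_i$, where each $X_i$ is a non-degenerate interval. Say that an arrow {\rm reverses} if its converse holds for every weakly monotone preference on $X$. Then
\begin{enumerate}[\rm(a),itemsep=0pt]
\item arrow $3$ reverses if and only if $I$ is finite;
\item arrow $2$ reverses if and only if $X_i=\R$ for all but finitely many $i$;
\item arrow $1$ reverses if and only if $I$ carries no diffuse continuous capacity.
\end{enumerate}
\end{theorem}

Table 1 displays the five patterns that occur on products of intervals.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Choice set & Arrow 1 & Arrow 2 & Arrow 3\\ \hline
$\R^n_+$ & yes & yes & yes\\
$\R^\N$ & yes & yes & no\\
$\R^\N_+$ & yes & no & no\\
$\R^I$, where $I$ carries such a capacity & no & yes & no\\
$\R^I_+$, where $I$ carries such a capacity & no & no & no
\end{tabular}
\caption{Which arrows reverse}
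\end{table}

\begin{remark}
The condition in (c) belongs to the classical problem of Mazur (1952) on sequential continuity in products; see also Noble (1970) and Balcar and Hu\v{s}ek (2001). Mazur proved that every sequentially continuous real function on $\{0,1\}^I$ is continuous if there is no weakly inaccessible cardinal at or below $|I|$. A diffuse continuous capacity is sequentially continuous and discontinuous, so arrow 1 reverses for all such $I$. On the other hand, a countably additive probability on all subsets of $I$ that vanishes on points is such a capacity. For $I=[0,1]$, Wold-continuity therefore implies continuity under the continuum hypothesis, and does not if Lebesgue measure has a countably additive extension to all subsets. The latter is consistent if a measurable cardinal is (Solovay, 1971). What connects Wold's axiom to this literature is the equivalence of (W) and (Seq).
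\end{remark}

\begin{remark}
The equivalence of (S) and (RS) is in Theorem 4 of GKU. That theorem also asserts the equivalence of (M), (wW) and (A) whenever each $x\in X$ has $x\pm\varepsilon\one\in X$ for some $\varepsilon>0$. Example 3 in Appendix B shows that this assertion needs a further hypothesis when $X$ contains unbounded vectors, and we do not rely on it.
\end{remark}

\section{Selected Applications}

We use the theorem of Debreu (1954, 1964): a complete and transitive relation with closed sections on a second countable space has a continuous utility representation.

\subsection{Wold's (1943) representation theorem}

Wold obtained a continuous utility on $\R^n_+$ from solvability along all curves. On any set with the staircase property, coordinate lines suffice.

\begin{proposition}
Let $X\subseteq\R^n$ be convex, not contained in a line, and have the staircase property. A complete, transitive and weakly monotone relation on $X$ has a continuous utility representation if and only if it is order dense and satisfies restricted solvability.
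\end{proposition}

\subsection{Wakker's (1991, 1993) rank-ordered sets}

Wakker developed additive representations on rank-ordered sets such as $\{x:x_1\geq\dots\geq x_n\}$ in two versions, an algebraic one based on restricted solvability and a topological one based on continuity. For weakly monotone preferences over real outcomes, these two assumptions agree on the whole set, ties included.

\begin{proposition}
Let $X_1,\dots,X_n$ be intervals, with $n\geq2$, and let $E$ be a set of ordered pairs of distinct indices. Suppose that, for real numbers $c_{ij}$, the set
\[
X=\Big\{x\in\prod\nolimits_iX_i:\ x_i-x_j\leq c_{ij}\text{ for all }(i,j)\in E\Big\}
\]
has non-empty interior. Then $X$ has the staircase property, and the seven postulates are equivalent for every weakly monotone preference on $X$.
\end{proposition}

By Theorem \ref{t3}, the equivalence fails on $\{x\in\R^n:x_1\geq\dots\geq x_n\}$ for separately monotone preferences. Proposition 2 is therefore not a special case of any equivalence theorem for that wider class.

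\subsection{Wold--Jur\'een's (1953) axiom on infinite streams}

Wold and Jur\'een replaced curves by straight lines. With a countable infinity of goods this changes the content of the axiom.

\begin{proposition}
A weakly monotone preference on $\R^\N_+$ has a continuous utility representation if and only if it is Wold-continuous, and weak Wold-continuity does not suffice. A weakly monotone preference on $\R^\N$ has a continuous utility representation if and only if it is weakly Wold-continuous, or equivalently Archimedean.
\end{proposition}

\section{Concluding Remark}

For monotone preferences on a convex set, whether solvability can stand in for continuity is decided by the geometry of the set. Two questions remain. We have not characterized the infinite-dimensional convex sets, other than products of intervals, on which the five postulates coincide. We have also used completeness throughout, and do not know the corresponding characterizations for incomplete relations.

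\appendix
\section*{Appendix}

\section{Proofs of the Results}

Replace $X$ by $-X$, and $\succsim$ by the relation that ranks $x$ weakly above $y$ when $-y\succsim -x$. This preserves monotonicity and every postulate. It interchanges upper and lower sections, and also ascending and descending staircases. We call this {\it duality}. In particular, to prove continuity under hypotheses that duality preserves, it suffices to show that $x\prec y$ implies $z\prec y$ for all $z$ near $x$.

We begin with four lemmas. The first is essentially Theorem 1 of GKU, and the second rests on an argument from the proof of their Theorem 3.

\begin{lemma}\label{l1}
For any preference, {\rm(C)} implies {\rm(Seq)}; {\rm(Seq)} implies {\rm(W)} and {\rm(M)}; {\rm(W)} implies {\rm(wW)}; {\rm(M)} implies {\rm(wW), (A)} and {\rm(S)}; and each of {\rm(wW)} and {\rm(S)} implies {\rm(RS)}.
\end{lemma}

\begin{proof}
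Under (Seq), the inverse images of the two sections at $z$ under a path $[0,1]\to X$ are closed. The same holds for segments under (M), and for segments of coordinate lines under (S). The two inverse images cover $[0,1]$, so if both are non-empty they meet. This gives the solvability statements. The strict sections have open inverse images under (M), which gives (A). A subset of a line is closed in it if its intersection with each segment of the line is closed, so (M) gives (S). The other implications are immediate.
\end{proof}

\begin{lemma}\label{l2}
\begin{enumerate}[\rm(a),itemsep=0pt]
\item A separately monotone preference that satisfies one of the seven postulates satisfies {\rm(S)}.
\item Let a weakly monotone preference satisfy one of the five postulates. If $x\leq a$ in $X$ and $x\prec y$, then $x+t(a-x)\prec y$ for all sufficiently small $t\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
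Let $L$ be a coordinate line in (a), and the line in $X$ through $x$ and $a\neq x$ in (b). It suffices to show that the sections meet $L$ in closed subsets of $L$. Parametrize $L$ affinely by a map $\gamma$ on an interval $T$ so that $s\geq t$ implies $\gamma(s)\succsim\gamma(t)$. If $\{t\in T:\gamma(t)\succsim y\}$ is not closed in $T$, there is $t_0\in T$, not the largest element of $T$, such that
\[
\gamma(t_0)\prec y\precsim\gamma(t)\quad\text{for all }t>t_0\text{ in }T.
\]
This violates (A). By order denseness there is $z$ with $\gamma(t_0)\prec z\prec y$, and no point of $L$ is indifferent to $z$. This violates (wW), and also (RS) if $L$ is a coordinate line. By Lemma \ref{l1}, every postulate under consideration is violated. Lower sections are handled symmetrically.
\end{proof}

By Lemmas \ref{l1} and \ref{l2}(a), the postulates (S) and (RS) are equivalent for separately monotone preferences. Moreover, the seven postulates are equivalent throughout a class of such preferences exactly when (S) implies (C) in that class.

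Say that $a\in X$ {\it tops} $x$ if $a\geq x$ and $a_i>x_i$ for all $i\in I^+(x)$.

\begin{lemma}\label{l3}
Let $I^+(x)$ be finite. Then $a\in X$ tops $x$ if and only if $\{z\in X:z\leq a\}$ is a neighborhood of $x$ in $X$.
\end{lemma}

\begin{proof}
If $a$ tops $x$, then $\{z\in X:z_i<a_i\text{ for all }i\in I^+(x)\}$ is a neighborhood of $x$. Its points satisfy $z_i\leq x_i\leq a_i$ for the remaining $i$. Conversely, by convexity every neighborhood of $x$ contains, for each $i\in I^+(x)$, a point $z$ with $z_i>x_i$.
\end{proof}

The steps of a staircase can be shortened. In the notation of its definition,
\begin{equation}\label{short}
x+\sum_{k=1}^m t_k\delta_ke_{i_k}\in X\qquad\text{whenever }1\geq t_1\geq\dots\geq t_m\geq0,
\end{equation}
because this point equals $\sum_{k=0}^m(t_k-t_{k+1})y^k$, where $t_0=1$ and $t_{m+1}=0$.

\begin{lemma}\label{l4}
Let an ascending staircase from $0\in X$ raise $i_1,\dots,i_m$, and put $S=\{i_1,\dots,i_m\}$. Suppose that $j\notin S$ and that some $y\in X\cap\R^{S\cup\{j\}}$ has $y_j>0$. Then some ascending staircase from $0$ raises $i_1,\dots,i_m,j$ in that order.
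\end{lemma}

\begin{proof}
Fix $1>t_1>\dots>t_m>0$ and let $q=\sum_kt_k\delta_ke_{i_k}$. By \eqref{short}, $q$ is the end point of a staircase that raises $i_1,\dots,i_m$, and $X$ contains a neighborhood of $q$ in $\R^S$. Write $y=y'+y_je_j$ with $y'\in\R^S$. For small $\varepsilon>0$, the point $q'=(q-\varepsilon y')/(1-\varepsilon)$ is in $X$. Hence so is $(1-\varepsilon)q'+\varepsilon y=q+\varepsilon y_je_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The equivalence of (a) and (b) follows from the observation after Lemma \ref{l2}.

\medskip
\noindent{\bf (c) implies (b).} Pick a point of $X$ that is neither least nor greatest. Each coordinate that is not constant on $X$ is moved by one of the two complete staircases from that point. Hence there are only finitely many such coordinates, which proves the last assertion of the theorem.

Let $\succsim$ be a weakly monotone preference that satisfies (RS), and hence (S). Let $x\prec y$. By Lemma \ref{l3} and duality, it suffices to find $a\prec y$ that tops $x$.

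Suppose first that $x$ is not the least element, and take a complete ascending staircase from $x$. We follow Young's method of moving one coordinate at a time. Put $p^0=x$ and $t_0=1$. Given $p^{k-1}\prec y$, the points $p^{k-1}+t\delta_ke_{i_k}$ with $0\leq t\leq t_{k-1}$ lie in $X$ by \eqref{short}. By (S) we may choose $t_k\in(0,t_{k-1}]$ such that $p^k=p^{k-1}+t_k\delta_ke_{i_k}\prec y$. Then $a=p^m$ tops $x$.

Now suppose that $x$ is the least element. Choose $z$ with $x\prec z\prec y$. Since $z\neq x$, the case just treated shows that all points near $z$ are strictly worse than $y$. Averaging finitely many points of $X$, one for each $i\in I^+(x)$, gives a point $b$ that tops $x$. For small $\varepsilon>0$, the point $a=(1-\varepsilon)z+\varepsilon b$ tops $x$ and satisfies $a\prec y$.

\medskip
\noindent{\bf (b) implies (c).} Suppose that (c) fails. By duality and a translation, we may assume that $0\in X$ is not the least element and that no ascending staircase from $0$ is complete. We construct $\kappa>0$ and a function $u$ on $X$ such that
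\begin{enumerate}[(i),itemsep=0pt]
\item $u$ is non-decreasing, and continuous on every coordinate line;
\item $u(0)=0$, and $u=\kappa$ along some sequence that converges to $0$;
\item $u(X)=[0,\kappa]$.
\end{enumerate}
Such a function induces a weakly monotone preference that satisfies (S), and hence (RS), but not (C).

Start from the staircase with no steps, and apply Lemma \ref{l4} for as long as its hypothesis can be met.

\smallskip
\noindent{\it Case 1: the process never stops.} We obtain distinct indices $i_1,i_2,\dots$ and points $f^k\in X$ that are positive at $i_1,\dots,i_k$ and zero elsewhere. After scaling each $f^k$ towards $0$, we may assume that $f^k\to0$. Define
\[
u(y)=\min\Big\{1,\ \sup_k\ y_{i_k}^+/f^k_{i_k}\Big\}.
\]
On a coordinate line at most one term of the supremum varies, so (i) holds. We have $u(f^k)=1$ for all $k$, and $u(tf^1)=t$ for $t\in[0,1]$. Hence (ii) and (iii) hold with $\kappa=1$.

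\smallskip
\noindent{\it Case 2: the process stops.} Let $S$ be the finite, possibly empty, set of coordinates raised by the last staircase. Then
\begin{equation}\label{stuck}
i\notin S\ \text{ and }\ y\in X\cap\R^{S\cup\{i\}}\quad\Longrightarrow\quad y_i\leq0.
\end{equation}
The staircase is not complete, so there are $z\in X$ and $j\notin S$ with $z_j>0$. The origin is not the least element, so there are $p\in X$ and $k\in I$ with $p_k<0$. We may take $p$ and $z$ linearly independent: if they are not, move $p$ slightly towards a point of $X$ outside $\R z$. Put $\omega_i=1+|z_i|+|p_i|$ and
\[
h(y)=\min\Big\{1,\ \sup_{i\notin S}\frac{y_i^+}{\omega_i}\Big\},\qquad g(y)=\min\Big\{1,\ \sup_{i\notin S}\frac{y_i^-}{\omega_i}\Big\}.
\]
Let $r=h/(h+g)$ where $h>0$, and $r=0$ where $h=0$. Since $h$ is non-decreasing and $g$ is non-increasing, $r$ is non-decreasing.

We claim that $r$ is continuous on every coordinate line $L$. The functions $g$ and $h$ are continuous on $L$, so the claim is clear unless $g+h$ vanishes at some point of $L$. Such a point lies in $\R^S$. If $L$ has direction $e_i$ with $i\in S$, then $L\subseteq\R^S$. If $i\notin S$, then $L\subseteq\R^{S\cup\{i\}}$, and \eqref{stuck} shows that the $i$th coordinate is non-positive on $L$. In both cases $h$, and with it $r$, vanishes on all of $L$. This proves the claim.

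Let $\kappa=r(z)>0$. Since $|z_i|<\omega_i$, we have $h(tz)=th(z)$ and $g(tz)=tg(z)$ for $t\in(0,1]$. Hence $r(tz)=\kappa$ for these $t$, while $r=0$ on $X\cap\R^S$. It remains to adjust the range.

If $S\neq\varnothing$, let $\delta e_i$ be the first step of the staircase and set
\[
u(y)=\min\big\{\kappa,\ \max\{r(y),\ \kappa y_i/\delta\}\big\}.
\]
Then (i) and (ii) hold. So does (iii), because $u(t\delta e_i)=\kappa t$ for $t\in[0,1]$.

If $S=\varnothing$, set
\[
u(y)=\min\big\{\kappa,\ r(y),\ 2\kappa(1-y_k/p_k)^+\big\}.
\]
Since $p_k<0$, (i) holds. We have $u(0)=u(p)=0$ and $u(tz)=\kappa$ for all small $t>0$, which gives (ii). Fix such a $t$. The functions $g$ and $h$ are continuous on the segment from $tz$ to $p$, because $|p_i-tz_i|\leq\omega_i$ for all $i$. By linear independence the segment misses $0$, so $g+h>0$ on it. Thus $u$ is continuous on the segment, and (iii) follows.
\end{proof}

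\begin{proof}[Proof of Theorem \ref{t2}]
Let $X$ be locally order-bounded, and let a weakly monotone preference satisfy one of the five postulates. Let $x\prec y$. By Lemma \ref{l3}, some $a$ tops $x$. Then $x+t(a-x)$ tops $x$ for every $t\in(0,1]$, and by Lemma \ref{l2}(b) it is strictly worse than $y$ for small $t$. Lemma \ref{l3} and duality give (C), and Lemma \ref{l1} gives the other postulates.

Conversely, let $X$ fail to be locally order-bounded. We construct a weakly monotone preference that satisfies (A) but not (C). By Lemma \ref{l3}, duality and a translation, we may assume that no point tops $0\in X$. Let $P=X\cap\R^n_+$. There is $j\in I^+(0)$ such that $y_j=0$ for all $y\in P$, for otherwise an average of points of $P$ would top $0$. Choose $z\in X$ with $z_j>0$, and note that $z\notin P$. Put $c=z_j/2$, $K=c+\max_i|z_i|$ and $t_m=1/m!$ for $m\geq1$. Define
\[
b_m(y)=\Big(1-\frac{\max_i\,(t_mz_i-y_i)^+}{c\,t_m}\Big)^+,\qquad u=\sup_{m\geq1}b_m.
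\]
Each $b_m$ is continuous and non-decreasing, takes values in $[0,1]$, and has $b_m(t_mz)=1$. Moreover,
\begin{equation}\label{bump}
b_m(y)>0\quad\Longrightarrow\quad y_j>c\,t_m\ \text{ and }\ y_i>-Kt_m\text{ for all }i.
\end{equation}
Hence $u=0$ on $P$. Near a point with a negative coordinate only finitely many $b_m$ are non-zero, so $u$ is continuous at every point of $X\setminus P$.

We claim that for all $y\in P$ and $q\in X$ there is $s\in(0,1)$ with $u(y+sd)=0$, where $d=q-y$. This is clear if $y+sd\in P$ for some $s\in(0,1)$. It follows from \eqref{bump} if $d_j\leq0$, since $y_j=0$. In the remaining case $d_j>0$, and there is $k$ with $y_k=0$ and $d_k<0$. By \eqref{bump}, $b_m(y+sd)>0$ then forces $\alpha t_m<s<\beta t_m$, where $\alpha=c/d_j$ and $\beta=K/|d_k|$. For large $l$ we have $\beta t_{l+1}<\alpha t_l<1$, and $s=\alpha t_l$ lies in none of these intervals. This proves the claim.

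The function $s\mapsto u(sz)$ is continuous on $(0,1]$. It takes the value $1$ at $s=1$, and by the claim it takes the value $0$. Thus $u(X)=[0,1]$, and $u$ induces a weakly monotone preference. This preference is not continuous, because $u(t_mz)=1$ and $u(0)=0$.

To verify (A), let $u(x)>u(y)$ and $q\in X$. Then $x\notin P$, so $u$ is continuous at $x$, and $x\lambda q\succ y$ for $\lambda$ near $1$. Also $x\succ y\delta q$ for some $\delta\in(0,1)$, by continuity if $y\notin P$ and by the claim if $y\in P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Weakly monotone preferences are separately monotone. By Theorem \ref{t1}, either side of the asserted equivalence therefore implies that only finitely many coordinates vary on $X$. Discarding the others, assume that $X\subseteq\R^n$ with $n\geq2$ and that no coordinate is constant. Let $B=\prod_i\pi_i(X)$.

\medskip
\noindent{\bf Sufficiency.} Let $X$ be open in $B$, let $\succsim$ be separately monotone and satisfy (S), and let $x\prec y$. Fix a product of intervals contained in $X$ that is a neighborhood of $x$ in $B$. Within its factors we choose, in turn, compact intervals $J_k$ that are neighborhoods of $x_k$ in $\pi_k(X)$, so that every vertex of
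\[
J_1\times\dots\times J_k\times\{x_{k+1}\}\times\dots\times\{x_n\}
\]
is strictly worse than $y$. This is possible by (S), since there are finitely many vertices at each stage. Starting from any point of $J_1\times\dots\times J_n$, move each coordinate in turn to the weakly better end of its interval. By separate monotonicity, the resulting vertex is weakly better than the starting point. Hence every point of this neighborhood is strictly worse than $y$, and (C) follows by duality.

\medskip
\noindent{\bf Necessity.} For $\sigma\in\{-1,1\}^n$, let $\sigma X=\{(\sigma_ix_i)_i:x\in X\}$. Changes of sign preserve separate monotonicity and the seven postulates. By Theorem \ref{t1}, every $\sigma X$ has the staircase property.

Suppose that some point of $X$, which we translate to $0$, is not interior to $X$ relative to $B$. Call a vector $\pm e_i$ {\it feasible} if a positive multiple of it lies in $X$. There are an index $j$ and a sign $\sigma_j$ such that $\sigma_jz_j>0$ for some $z\in X$ while $\sigma_je_j$ is not feasible. Otherwise, by convexity, $X$ would contain every $b\in B$ with $\sum_i|b_i|$ small enough. Let $F$ be the set of $i$ for which both $e_i$ and $-e_i$ are feasible, so that $j\notin F$. For $i\notin F\cup\{j\}$, choose $\sigma_i$ so that $\sigma_ie_i$ is not feasible. For $i\in F$, put $\sigma_i=1$.

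An ascending staircase from $0$ in $\sigma X$ can raise only coordinates in $F$. Indeed, if $i$ were the first exception, there would be $y\in X\cap\R^{F\cup\{i\}}$ with $\sigma_iy_i>0$. As $X$ contains a neighborhood of $0$ in $\R^F$, some convex combination of $y$ with a point of $X\cap\R^F$ would be a positive multiple of $\sigma_ie_i$, contrary to the choice of $\sigma_i$.

In particular no such staircase raises $j$, so none is complete. Hence $0$ is the least element of $\sigma X$. Then no $-\sigma_ie_i$ is feasible. It follows that $F=\varnothing$, and so no vector $\pm e_i$ is feasible. Obtain $\sigma'$ from $\sigma$ by changing the sign of one coordinate $k\neq j$. That coordinate is not constant, so $0$ is not the least element of $\sigma'X$. Yet in $\sigma'X$ we have $j\in I^+(0)$, and no step from $0$ is possible. This contradicts the staircase property of $\sigma'X$.
\end{proof}

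\begin{proof}[Proof of Theorem \ref{t4}]
In view of Lemmas \ref{l1} and \ref{l2}(a), the displayed chain needs only two more facts: each of (wW) and (A) implies (M), and (W) implies (Seq).

Assume (wW) or (A), and let $x=p\lambda q\prec y$. Put $a=p\vee q$, so that $a\geq x$. For $\mu$ near $\lambda$, the point $p\mu q$ has the form $x+t(p-x)$ or $x+t(q-x)$ with $t\geq0$ small. It is therefore below $x+t(a-x)$, which is strictly worse than $y$ by Lemma \ref{l2}(b). With duality this gives (M).

Assume (W), and suppose that $x^n\to x$ with $x^n\succsim y\succ x$ for all $n\geq1$. As in Rosenthal (1955), we pass a path through the sequence, but we route it through coordinatewise maxima. Let $\gamma(0)=x$. On $[1/(n+1),1/n]$, let $\gamma$ run linearly from $x^{n+1}$ to $x^n\vee x^{n+1}$ and then to $x^n$. Each coordinate of a point of this piece lies between the corresponding coordinates of $x^n$ and $x^{n+1}$, so $\gamma:[0,1]\to X$ is continuous. Each point of the piece is above $x^n$ or above $x^{n+1}$, so $\gamma(t)\succsim y$ for all $t>0$. A path-connected Hausdorff space is arc-connected (Willard, 1970, Corollary 31.6). Hence the image of $\gamma$ contains an arc from $x^1$ to $x$. Choose $z$ with $y\succ z\succ x$. No point of the arc is indifferent to $z$, which contradicts (W). With duality this gives (Seq).

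\medskip
Now let $X=\prod_iX_i$. Increasing affine changes of the individual coordinates affect none of the notions involved.

\medskip
\noindent{\bf (a)} If $I$ is finite, (S) implies (C), trivially for one coordinate and by Theorem \ref{t1} otherwise. If $I$ contains distinct indices $i_1,i_2,\dots$, arrange that $[0,1]\subseteq X_i$ for all $i$. Let $u(x)=1$ if $\limsup_kx_{i_k}>0$, and $u(x)=\min\{1,x_{i_1}^+\}$ otherwise. This function is non-decreasing and has range $[0,1]$. It is continuous on coordinate lines, because the upper limit is constant on them. But $u(0)=0$ and $u(t\one)=1$ for $t\in(0,1]$. So (S) holds and (M) fails.

\medskip
For (b) and (c) we use the following construction. Assume (M), and let $x\prec y$. Choose $a\in X$ with $a_i>x_i$ unless $x_i=\max X_i$, in which case $a_i=x_i$. By Lemma \ref{l2}(b), there is $x'=x+t(a-x)$ with $t\in(0,1]$ such that
\begin{equation}\label{cushion}
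x'\prec y,\quad\text{and for each $i$, $\{z\in X:z_i\leq x'_i\}$ is a neighborhood of $x$.}
\end{equation}

\noindent{\bf (b)} Suppose that $F=\{i:X_i\neq\R\}$ is finite and that (M) holds. Let $x^n\to x\prec y$, and take $x'$ as in \eqref{cushion}. For each $i$ we have $x^n_i\leq x'_i$ for all large $n$. After dropping finitely many terms, this holds for all $n$ when $i\in F$. Hence
\[
d_i=\sup_n\ n\,(x^n_i-x'_i)^+
\]
is finite for every $i$ and vanishes on $F$.\footnote{Dominating a convergent sequence by multiples of a single vector is a standard device in automatic continuity. For convex monotone sets in Fr\'echet lattices, see Drapeau and Jamneshan (2016, Proposition A.4). Here we have neither convex sections nor metrizability, and we apply Lemma \ref{l2}(b) twice.} Thus $x'+d\in X$ and $x^n\leq x'+d/n$. Lemma \ref{l2}(b), applied at $x'$, gives $x^n\prec y$ for all large $n$. With duality this proves (Seq).

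If $F$ is infinite, then by duality we may assume that infinitely many factors $X_{i_1},X_{i_2},\dots$ are bounded below. Arrange that $(0,1]\subseteq X_i$ for all $i$ and that $\inf X_{i_k}=0$ for all $k$. Adapting the infinite-dimensional example of GKU, let $u(x)=\min\{1,\inf_kx_{i_k}\}$. On any segment, $u$ is a real-valued infimum of affine functions. It is therefore concave and upper semicontinuous on the segment, and hence continuous there. So $u$ has an interval as its range and induces a weakly monotone preference that satisfies (M). The points $\one-e_{i_k}/2$ have utility $1/2$ and converge to $\one$, which has utility $1$. So (Seq) fails.

\medskip
\noindent{\bf (c)} Suppose that a weakly monotone preference satisfies (Seq) but not (C). By duality, assume that $x\prec y$ and that $x$ is in the closure of the upper section at $y$. Take $x'$ as in \eqref{cushion}, and choose $w$ with $x'\prec w\prec y$.

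There is a finite $F\subseteq I$ such that $z\prec w$ for every $z\in X$ that agrees with $x'$ on $F$ and differs from $x'$ in only finitely many coordinates. This follows from a disjointness argument familiar from Mazur's problem. If there were no such $F$, we could choose inductively points $z^n\succsim w$ that differ from $x'$ on pairwise disjoint finite sets. Then $z^n\to x'\prec w$, contrary to (Seq).

By \eqref{cushion}, there is $z\succsim y$ with $z_i\leq x'_i$ for all $i\in F$. Let $b=z\vee x'$. Then $b\geq x'$, $b$ agrees with $x'$ on $F$, and $b\succ w\succ x'$.

By (M) and Debreu's theorem, the preference has a continuous utility on the segment from $x'$ to $b$. By weak monotonicity and (wW), every point of $Q=\{p:x'\leq p\leq b\}$ is indifferent to a point of this segment. The utility therefore extends to a representation $U$ of $\succsim$ on $Q$, with range $[U(x'),U(b)]$. For $s$ in this range, the sets $\{U\geq s\}$ and $\{U\leq s\}$ are intersections of sections with $Q$. They are sequentially closed, so $U$ is sequentially continuous. The point $w$ is also indifferent to a point of the segment. Let $\rho<U(b)$ be the utility of that point.

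For $A\subseteq I$, let $b^A$ agree with $b$ on $A$ and with $x'$ elsewhere, and define
\[
\nu(A)=\frac{(U(b^A)-\rho)^+}{U(b)-\rho}.
\]
Then $\nu$ is non-decreasing and $\nu(I)=1$. For finite $A$ we have $b^A\prec w$ by the choice of $F$, so $\nu(A)=0$. If $A_n\uparrow A$ or $A_n\downarrow A$, then $b^{A_n}\to b^A$, so $\nu(A_n)\to\nu(A)$. Thus $\nu$ is a diffuse continuous capacity.

Conversely, let $\nu$ be such a capacity, and arrange that $[0,1]\subseteq X_i$ for all $i$. Write $\{x>t\}$ for $\{i:x_i>t\}$, and consider the Choquet integral
\[
u(x)=\int_0^1\nu(\{x>t\})\,dt.
\]
It is non-decreasing, and its range is $[0,1]$ because $u(t\one)=t$ for $t\in[0,1]$. Let $x^n\to x$. The sets $\bigcap_{m\geq n}\{x^m>t\}$ increase to a superset of $\{x>t\}$. The sets $\bigcup_{m\geq n}\{x^m>t\}$ decrease to a set contained in $\{x>s\}$ for every $s<t$. Hence
\[
\nu(\{x>t\})\leq\liminf_n\nu(\{x^n>t\})\leq\limsup_n\nu(\{x^n>t\})\leq\inf_{s<t}\nu(\{x>s\}).
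\]
The two outer terms agree for all but countably many $t$, since $t\mapsto\nu(\{x>t\})$ is monotone. By bounded convergence $u(x^n)\to u(x)$, so the induced preference satisfies (Seq). The indicator vectors of finite sets have utility $0$, and their closure contains $\one$, which has utility $1$. So (C) fails.
\end{proof}

\begin{proof}[Proofs of Propositions 1 and 3]
A continuous utility on a convex set has an interval as its range. It therefore induces a preference, which satisfies every postulate by Lemma \ref{l1}. The remaining assertions follow from Theorems \ref{t1} and \ref{t4} and Debreu's theorem. For Proposition 3, note that $\R^\N$ is second countable. Also $\N$ carries no diffuse continuous capacity, because it is the union of an increasing sequence of finite sets.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Fix $x\in X$, and write $i\to j$ if $(i,j)\in E$ and $x_i-x_j=c_{ij}$. The constants $c_{ij}$ along a cycle of arrows would sum to zero. An interior point satisfies all of these constraints strictly, which makes that sum positive. Hence there is no cycle.

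If $i\to j$ and $z\in X$ has $z_i>x_i$, then $z_j\geq z_i-c_{ij}>x_j$. So $i\in I^+(x)$ and $i\to j$ imply $j\in I^+(x)$. List $I^+(x)$ as $i_1,\dots,i_m$, with $j$ before $i$ whenever $i\to j$, and raise $i_k$ by $\varepsilon^k$ at step $k$. For small $\varepsilon\in(0,1)$, each coordinate stays in its interval and the slack constraints remain satisfied. If $i\to j$, then at every stage $x_j$ has risen at least as much as $x_i$, so the binding constraints remain satisfied too. This gives a complete ascending staircase. Since $-X$ has the same form as $X$, there is also a complete descending one, and Theorem \ref{t1} applies.
\end{proof}

\section{Examples}

The first example separates the conditions of Theorems \ref{t1} and \ref{t2}, and explains the exemption of the least element.

\medskip
\noindent{\bf 1.} Let $D=\{x\in[0,1]^2:x_1/2\leq x_2\leq2x_1\}$, a set considered by GKU. No step is possible from its least element $0$. At every other point, at most one of the two sloping constraints binds, and a first step that relaxes it makes room for the second. So $D$ has the staircase property, and the seven postulates coincide for weakly monotone preferences on $D$. The discontinuous relation that GKU give on $D$ has only two indifference classes and is not order dense.

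The set $X=D\times[0,1]$ has a least and a greatest element, so the five postulates coincide on it by Theorem \ref{t2}. But no staircase from $(0,0,1/2)$ raises the first coordinate, so the seven do not. Explicitly, let $u(x)=1$ if $x_1>0$, and $u(x)=x_3$ otherwise. The induced preference is weakly monotone and satisfies (RS), but it is not continuous.

\medskip
The second example shows that compactness and polyhedrality do not suffice even for the five postulates.

\medskip
\noindent{\bf 2.} In the budget set $X=\{x\in\R^2_+:x_1+x_2\leq1\}$, no point tops $(1/2,1/2)$. By the proof of Theorem \ref{t2}, this set carries a weakly monotone, Archimedean and discontinuous preference.

\medskip
The third example shows that the lattice assumption in Theorem \ref{t4} cannot be replaced by the requirement that $X$ contain $x\pm\varepsilon\one$ along with $x$.

\medskip
\noindent{\bf 3.} Let $v\in\R^\N$ be given by $v_k=(-1)^kk$, and let $X=\{s\one+tv:s,t\in\R\}$. Define $u(s\one+tv)=\sin(1/t)$ for $t\neq0$, and $u(s\one)=0$. The range of $u$ is $[-1,1]$. Points with different values of $t$ are not comparable under $\geq$, so the induced preference is weakly monotone.

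The parameter $t$ is continuous on $X$, and $u$, as a function of $t$, maps intervals onto intervals. Hence (W) and (wW) hold. Along any segment, either $u$ is continuous at a given end point, or it takes both values $\pm1$ inside the segment. Hence (A) holds. But (M) fails on the segment from $0$ to $v$.

\section*{References}
\addcontentsline{toc}{section}{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Balcar, B. and M. Hu\v{s}ek (2001): ``Sequential continuity and submeasurable cardinals,'' {\it Topology and its Applications}, 111, 49--58.

Debreu, G. (1954): ``Representation of a preference ordering by a numerical function,'' in {\it Decision Processes}, ed.\ by R. M. Thrall, C. H. Coombs and R. L. Davis, New York: Wiley, 159--165.

Debreu, G. (1964): ``Continuity properties of Paretian utility,'' {\it International Economic Review}, 5, 285--293.

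Drapeau, S. and A. Jamneshan (2016): ``Conditional preference orders and their numerical representations,'' {\it Journal of Mathematical Economics}, 63; arXiv:1410.5466.

Ghosh, A., M. A. Khan and M. Uyan{\i}k (2022): ``Continuity postulates and solvability axioms in economic theory and in mathematical psychology: A consolidation of the theory of individual choice,'' arXiv:2202.08415.

Ghosh, A., M. A. Khan and M. Uyan{\i}k (2026): ``On continuity of separately convex preferences and correspondences,'' arXiv:2310.00531, version of December 2026.

Krantz, D. H., R. D. Luce, P. Suppes and A. Tversky (1971): {\it Foundations of Measurement}, Vol.~I, New York: Academic Press.

Kruse, R. L. and J. J. Deely (1969): ``Joint continuity of monotonic functions,'' {\it American Mathematical Monthly}, 76, 74--76.

Marshall, A. (1890): {\it Principles of Economics}, London: Macmillan.

Mazur, S. (1952): ``On continuous mappings on Cartesian products,'' {\it Fundamenta Mathematicae}, 39, 229--238.

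Noble, N. (1970): ``The continuity of functions on Cartesian products,'' {\it Transactions of the American Mathematical Society}, 149, 187--198.

Rosenthal, A. (1955): ``On the continuity of functions of several variables,'' {\it Mathematische Zeitschrift}, 63, 31--38.

Solovay, R. M. (1971): ``Real-valued measurable cardinals,'' {\it Proceedings of Symposia in Pure Mathematics}, 13, 397--428.

Uyan{\i}k, M. and M. A. Khan (2022): ``The continuity postulate in economic theory: A deconstruction and an integration,'' {\it Journal of Mathematical Economics}, 101; arXiv:2108.11736.

Wakker, P. (1991): ``Additive representations on rank-ordered sets. I. The algebraic approach,'' {\it Journal of Mathematical Psychology}, 35, 501--531.

Wakker, P. (1993): ``Additive representations on rank-ordered sets. II. The topological approach,'' {\it Journal of Mathematical Economics}, 22, 1--26.

Willard, S. (1970): {\it General Topology}, Reading, MA: Addison-Wesley.

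Wold, H. (1943): ``A synthesis of pure demand analysis,'' {\it Skandinavisk Aktuarietidskrift}, 26.

Wold, H. and L. Jur\'een (1953): {\it Demand Analysis}, New York: Wiley.

Young, W. H. (1910): ``A note on monotone functions,'' {\it Quarterly Journal of Pure and Applied Mathematics}, 41, 79--87.

\endgroup
\end{document}
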